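# Heavy-Tailed Graph Learning Has a Unique Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphs of financial assets are increasingly learned by maximizing a Student-$t$ likelihood over Laplacian matrices with prescribed degrees. The program is nonconvex, and its algorithms have only been known to reach stationary points. In this paper, we show that it is NP-hard in the worst case, yet has exactly one stationary point, with high probability, on heavy-tailed data from a broad class of factor models. The number of observations $n$ need only be polylogarithmic in the number of nodes $p$. The true graph need not be sparse, the model may be misspecified, and the volatility may be chosen by an adversary. Majorization-minimization converges linearly to the global optimum from every initial graph. We also prove that the learned graph has $\tilde O(p\sqrt n)$ edges. When the data come from a unit-degree graph with polylogarithmic effective resistances, every stationary point has symmetrized Stein loss $\tilde O(n^{-1/2}+p^{-1})$, whatever the spectral gap. The proofs use resistance sparsifiers to compress the optimality conditions.

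## 1. Introduction

Learning a graph from signals observed at its nodes is a basic task in statistics and signal processing. In finance, the nodes are assets and the signals are daily returns. Returns have heavy tails, so a Gaussian likelihood lets a few turbulent days decide the graph.

Cardoso, Ying, and Palomar (2020, 2021) proposed a Student-$t$ likelihood whose inverse scatter matrix is a Laplacian with fixed degrees. In their experiments, the resulting graphs follow market sectors more closely than the Gaussian ones, and they are sparse although no penalty is used. The price is convexity. It has remained unknown whether their algorithms compute the maximum likelihood estimator, whether the output depends on the initial graph, and whether it is consistent.

These questions are hardest when $n<p$. The unconstrained Student-$t$ estimator does not exist there. The constrained one has about $p^2/2$ parameters and only $np$ numbers to fit them to. Its loss also rewards overfitting a single day, because linking assets whose returns nearly coincide on that day makes one logarithm in the objective much smaller.

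This paper makes four contributions.

1. We prove that the problem is NP-hard for arbitrary data (Theorem 1).
2. We prove that for random data it has a unique stationary point, and that majorization-minimization (MM) finds it at a linear rate from any start (Theorem 5). This is the main result. It needs only polylogarithmically many observations.
3. We prove that every stationary point is sparse, with average degree $\tilde O(\sqrt n)$ (Corollary 4).
4. We prove that, in the correctly specified model, every stationary point is statistically accurate (Theorem 6).

### 1.1 Notation

Unordered pairs of nodes are written $e=\{i,j\}$. For a vector $v$ indexed by pairs, $\mathcal Lv$ is the symmetric matrix with $x^\top(\mathcal Lv)x=\sum_e v_e(x_i-x_j)^2$, and $\mathfrak dv$ is its diagonal. We put $J=\mathbf 1\mathbf 1^\top/p$ and $m=p-1$. The Moore-Penrose inverse is $A^\dagger$, the Euclidean and operator norms are $\|\cdot\|$, and $\operatorname{avg}f_t=n^{-1}\sum_{t\le n} f_t$.

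A graph has *degeneracy* at most $k$ if each of its subgraphs has a node with at most $k$ neighbors. Its edges can then be oriented so that all out-degrees are at most $k$.

The letter $C$ denotes absolute constants that may change from line to line. With $M$ as in Section 3, $a\lesssim b$ means $a\le M^Cb$. *With high probability* means with probability at least $1-C(np)^{-2}$.

## 2. Background and Related Works

Given observations $x_1,\dots,x_n\in\mathbb R^p$, the Gaussian estimator of a connected graph (Egilmez et al., 2017) solves

$$\underset{w\ge0}{\text{minimize}}\quad \operatorname{avg}\,x_t^\top(\mathcal Lw)x_t+h(w),\qquad h(w)=-\log\det(\mathcal Lw+J).\tag{1}$$

Problem (1) is convex. For sub-Gaussian data, Pavez (2022) proved that its symmetrized Stein loss is $O(\sqrt{\log p/n})$, following work of Soloff et al. (2020) on M-matrices. Slawski and Hein (2015) and Lauritzen et al. (2019) studied the sparsity that such sign constraints induce. These analyses rely on the loss being linear in $w$.

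The heavy-tailed estimator of Cardoso et al. (2020), with the unit degrees used in their experiments, solves

$$\underset{w\in\mathcal W}{\text{minimize}}\quad F(w)=(p+\nu)\operatorname{avg}\log\Big(1+\frac{x_t^\top(\mathcal Lw)x_t}{\nu}\Big)+h(w),\tag{2}$$

where $\nu>0$ and $\mathcal W=\{w\ge0:\mathfrak dw=\mathbf 1\}$. The objective is finite exactly on connected graphs. A connected $w\in\mathcal W$ is *stationary* if $\langle\nabla F(w),v-w\rangle\ge0$ for all $v\in\mathcal W$. The guarantees given for Problem (2) and its variants concern stationarity of limit points; see Cardoso et al. (2024) for a later account of these methods.

Without structural constraints, Student-$t$ scatter estimators are unique for data in general position (Kent and Tyler, 1991). The explanation is geodesic convexity (Wiesel, 2012), from which Franks and Moitra (2020) derived error bounds and linear convergence for Tyler's estimator. These results need $n\ge p$, and geodesic convexity does not survive general linear constraints.

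For structured scatter matrices, Soloveychik and Wiesel (2014) replace the likelihood by a convex relaxation, while Sun et al. (2016) obtain stationary points by MM. Zhang et al. (2013) find a hidden convexity for known chordal graphs, under a condition on the loss that the Student-$t$ loss violates. Peng and Shen (2026) establish local curvature of the Student-$t$ loss in a graph factor model.

General landscape theorems (Loh and Wainwright, 2015; Mei et al., 2018) need either more observations than parameters, or a sparse truth together with a penalty. Problem (2) has neither. We are not aware of any earlier global guarantee for it.

## 3. Interpretation of the Model for Financial Data

We work under the following model.

**Assumption 1.** The observations are

$$x_t=\mu_t\mathbf 1+r_tg_t,\qquad g_1,\dots,g_n\ \text{i.i.d.}\ N(0,\Sigma).$$

There is a number $M\ge\max\{2,\nu,\log(np)\}$ such that

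$$\Sigma\succeq I,\qquad \max_i\Sigma_{ii}\le M,\qquad r_t^2\ge\nu/M,\qquad \min\{n,p\}\ge M^{C_0}.$$

Here $C_0$ is a large absolute constant. It is chosen last, and no constant hidden in $\lesssim$ depends on it. Since $M\ge\log(np)\ge C_0\log 4$, the number $M$ exceeds any absolute constant we need. The case to keep in mind is $M=\operatorname{polylog}(np)$.

- **Market trend.** The scalars $\mu_t$ are arbitrary, because $(\mathcal Lw)\mathbf 1=0$.
- **Volatility.** The scalars $r_t$ have no upper bound and need no moments. Our high-probability events do not involve $\mu_t$ or $r_t$, so both may depend on the whole sample. Student-$t$ data correspond to $r_t^2=\nu/\chi^2_\nu$. They satisfy the lower bound with high probability if $M\ge20(\nu+\log(np))$.
- **Factors.** The condition $\Sigma\succeq I$ gives each asset some idiosyncratic noise and fixes the units. Any number of factors may be added to it. We do not assume that $\Sigma^{-1}$ is sparse or has a Laplacian sign pattern.

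## 4. Global Analysis of Connected Heavy-Tailed Graphs

We first describe the algorithm and the worst case. From Section 4.3 on, Assumption 1 is in force.

### 4.1 Majorization-Minimization (MM)

Put $\alpha=p+\nu$, $a_t=\nu/r_t^2\in[0,M]$, and $g_{te}=g_{ti}-g_{tj}$. Define

$$q_t(w)=g_t^\top(\mathcal Lw)g_t=\sum_e w_eg_{te}^2,\qquad \sigma_t(w)=a_t+q_t(w).$$

Up to a constant, $F(w)=\alpha\operatorname{avg}\log\sigma_t(w)+h(w)$. For positive sample weights $u\in\mathbb R^n$, let

$$d_e(u)=\sum_tu_tg_{te}^2,\qquad \bar w(u)=\underset{w\in\mathcal W}{\arg\min}\ \langle d(u),w\rangle+h(w).\tag{3}$$

This is a weighted version of Problem (1) with degree constraints, and it is strictly convex. Linearizing the logarithms in (2) gives the following algorithm.

> **Algorithm 1: MM for Student-$t$ graph learning.** Start from any $w^0\in\mathcal W$ and repeat $w^{l+1}=\Psi(w^l)$, where
> $$\Psi(w)=\bar w(u(w)),\qquad u_t(w)=\frac{\alpha}{n\,\sigma_t(w)}.$$

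The costs $d_e(u(w))=\alpha\operatorname{avg}\,(x_{ti}-x_{tj})^2/(\nu+x_t^\top(\mathcal Lw)x_t)$ depend only on the observations. Since $\nabla F(w)=d(u(w))+\nabla h(w)$, the stationary points of (2) are exactly the fixed points of $\Psi$.

### 4.2 Worst-Case Data

**Theorem 1.** *Fix a rational $\nu>0$. Approximating the optimal value of Problem (2) within an additive error $p$ is NP-hard.*

*Proof.* Given in Appendix B.1.

### 4.3 Sparsity of Reweighted Graphs

The weights $u$ at a stationary point depend on the data in an unknown way. We therefore control all weights in the box

$$\mathcal U=\big[\,1/(33M^2n),\ (np)^{10}\,\big]^n$$

at once. Write $R_e$ for the effective resistance between the two nodes of $e$.

**Lemma 2.** *With high probability, for every $u\in\mathcal U$ and every integer $1\le R_0\le n^{1/4}$, the edges of $\bar w(u)$ with $R_e\le R_0$ form a graph of degeneracy $\lesssim R_0\sqrt n$.*

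*Proof.* Given in Appendix B.3.

*Remark:* Each edge is a tight optimality condition, that is, a coincidence between a sample distance and an effective resistance. The noise in the distances has size $n^{-1/2}$. At that precision, a resistance sparsifier describes all the resistances with $\tilde O(\sqrt n)$ bits per node, so there cannot be many more coincidences than that. A spectral sparsifier would use $\tilde O(n)$ bits per node, which is too many for what follows.

### 4.4 No Observation Is Overfitted

**Lemma 3.** *There is $\theta_0=M^{-C}$ such that, with high probability, for all $a\in[0,M]^n$, all $w\in\mathcal W$, and all $t$,*

$$q_t(\Psi(w))\ge\min\{\theta_0p,\ 2q_t(w)\}.$$

*Proof.* Given in Appendix B.4.

Call $w\in\mathcal W$ *balanced* if it is connected and $q_t(w)\ge\theta_0p$ for every $t$.

**Corollary 4.** *With high probability, every stationary point is balanced, and so is every iterate $w^l$ with $l\ge15M$. If $w'$ is balanced, then $\Psi(w')$ is balanced and has degeneracy $\lesssim\sqrt n$. In particular, every stationary point has $\lesssim p\sqrt n$ edges.*

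*Proof.* Given in Appendix B.5.

### 4.5 Uniqueness and Global Convergence

**Theorem 5.** *Suppose that Assumption 1 holds and*

$$\|\Sigma\|\le\frac{p}{M^{C_0}\sqrt{\min\{n,p\}}}.\tag{4}$$

*Then, with high probability, the following hold for all admissible $\mu_t$ and $r_t$.*

1. *Problem (2) has exactly one stationary point $\hat w$, which is its global minimizer.*
2. *For every $w^0\in\mathcal W$ and $\varepsilon\in(0,1)$, Algorithm 1 satisfies $\|\mathcal Lw^l-\mathcal L\hat w\|_F\le\varepsilon$ for all $l\ge M^C\log(p/\varepsilon)$.*

*Proof.* Given in Appendix B.6.

*Remark:* Assumption 1 already gives $\|\Sigma\|\le Mp$, so (4) is far weaker than a bounded condition number. If each sector has its own independent unit-variance factor and $n\le p$, it allows sectors of size $p/\tilde O(\sqrt n)$. Part 1 applies to any algorithm: every stationary limit point, including one produced by the ADMM of Cardoso et al. (2020), is the maximum likelihood estimator.

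### 4.6 Data Generated by a Graph

Let $w^\star\in\mathcal W$ be connected, put $L^\star=\mathcal Lw^\star$, and take $\Sigma=2L^{\star\dagger}+J$. Then $\Sigma\succeq I$ automatically, and $\Sigma_{ii}\le 1+2\max_eR_e(w^\star)$. The choice $r_t^2=\nu/(2\chi_\nu^2)$ gives the Laplacian Student-$t$ model of Cardoso et al. (2020). Thus $M$ is polylogarithmic for expanders and for square tori of any fixed dimension at least two.

For positive semidefinite $A,B$ whose kernel is spanned by $\mathbf 1$, put

$$\mathcal D(A,B)=\operatorname{tr}(B^\dagger A)+\operatorname{tr}(A^\dagger B)-2m.$$

The symmetrized Stein loss is $\mathcal D/(2m)$. The next result does not assume (4).

**Theorem 6.** *Suppose that Assumption 1 holds with $\Sigma=2L^{\star\dagger}+J$. With high probability, every stationary point $w$ of Problem (2) satisfies*

$$\frac{\mathcal D(\mathcal Lw,L^\star)}{2m}\lesssim\frac1{\sqrt n}+\frac1p.$$

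*If also $n\ge M^{C_0}p$, then the stationary point is unique and Algorithm 1 converges to it from every start.*

*Proof.* Given in Appendix B.7.

*Remark:* For $n\le p^2$, this matches the sub-Gaussian rate of Pavez (2022) up to a power of $M$, although the data need not have any finite moment.

## 5. Conclusions

Student-$t$ graph learning with degree control is intractable for worst-case data. On random data satisfying (4), it has a single stationary point even when there are far fewer observations than nodes. The sparsity seen in experiments is the reason: any two stationary points would differ in a sparse direction, and in such directions the log-determinant outweighs the concavity of the loss.

We have not optimized the powers of $M$, so the theorems do not certify a particular data set of moderate size. The iteration bound counts exact solutions of the convex problem (3). Uniqueness in the setting of Theorem 6 remains open when (4) fails and $n<M^{C_0}p$. We do not treat the $k$-component problem.

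## Appendix A. Definitions and Cited Results

**Graphs.** For $w\in\mathcal W$, write $L=\mathcal Lw$. Then $\|w\|_1=p/2$, $0\preceq L\preceq2I$, and $\|L\|_F^2\le2p$. If $w$ is connected, write $K=L^\dagger$ and $R_{ij}=K_{ii}+K_{jj}-2K_{ij}$. We use these standard facts.

- $\partial h/\partial w_e=-R_e$, $\sum_ew_eR_e=m$, and $R$ is a metric.
- In any weighted graph, $1/R_{ij}$ is the minimum of $x^\top Lx$ over $x\in[0,1]^p$ with $x_i=1$ and $x_j=0$. Hence $w_{ij}\le1/R_{ij}\le L_{ii}$.
- The Schur complement of $L$ onto a set of nodes is a Laplacian with the same resistances on that set.

Expanding the product shows that

$$\mathcal D(A,B)=\operatorname{tr}\big(B^\dagger(A-B)A^\dagger(A-B)\big)\ge\frac{\|A-B\|_F^2}{\|A\|\,\|B\|}.\tag{5}$$

**Optimality conditions.** Suppose that $w$ minimizes $\langle d,\cdot\rangle+h$ over $\mathcal W$, where $d\ge0$. Then

$$\operatorname{tr}(K\,\mathcal Lv)-m\le\langle d,v-w\rangle\qquad\text{for all }v\in\mathcal W.\tag{6}$$

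There are multipliers $y\in\mathbb R^p$ with

$$R_{ij}\le d_{ij}+y_i+y_j,\quad\text{with equality if }w_{ij}>0.\tag{7}$$

Multiplying (7) by $w_{ij}$ and summing gives $\sum_iy_i\le p$. If $\tilde w$ is the minimizer for another cost $\tilde d$, then adding two copies of (6) and using (5) gives

$$\tfrac12\|w-\tilde w\|^2\le\langle\tilde d-d,\ w-\tilde w\rangle.\tag{8}$$

**Resistance sparsifiers** (Chu et al., 2018, Corollary 3.7; see also Jambulapati et al., 2025, Theorem 5). Let $\varepsilon\in(0,1/100)$. For every connected graph on $b\ge3$ nodes with integer weights in $[1,b^6]$, there is a weighted graph on the same nodes with at most $C\varepsilon^{-1}b\log^Cb$ edges that preserves all effective resistances within a factor $1\pm\varepsilon$. This was conjectured by Dinitz et al. (2015).

**Restricted eigenvalues** (Raskutti et al., 2010, Theorem 1). Let $G\in\mathbb R^{n\times p}$ have i.i.d. $N(0,\Sigma)$ rows. With probability at least $1-Ce^{-n/C}$, for all $z\in\mathbb R^p$,

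$$\|Gz\|/\sqrt n\ge\tfrac14\|\Sigma^{1/2}z\|-9\sqrt{\max_i\Sigma_{ii}\,\log p/n}\ \|z\|_1.$$

We also use standard concentration, symmetrization, and contraction inequalities (Boucheron et al., 2013). All sets below are projections of Borel sets, or complements of such sets, and hence measurable.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We reduce from minimum vertex cover. Let $H$ be a simple graph on $\{1,\dots,n\}$ with vertex cover number $\tau$. Take $p=4n^2$ nodes and give each a pattern:

- one node has pattern $\{s,t\}$ for each edge $\{s,t\}$ of $H$;
- two nodes have pattern $\{t\}$ for each vertex $t$;
- the remaining nodes, at least two, have the empty pattern.

With $N=2^p$, let $x_{ti}=N$ if the pattern of $i$ contains $t$, and $x_{ti}=0$ otherwise.

*Lower bound.* Let $w\in\mathcal W$. The node with pattern $\{s,t\}$ has degree one and differs from every other node in $x_s$ or $x_t$. Hence $x_s^\top Lx_s+x_t^\top Lx_t\ge N^2$, so $\{t:x_t^\top Lx_t\ge N^2/2\}$ is a vertex cover. Since $h\ge-p\log2$,

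$$F(w)\ge(\alpha/n)\,\tau\log N^2-O(p).$$

*Upper bound.* Let $T$ be the complement of a minimum cover. Since $T$ is independent, each pattern contains at most one element of $T$. Group the nodes by the intersection of their pattern with $T$. There are at most $n+1$ groups, each of size at least two. Let $w_0\in\mathcal W$ be the union of uniform cliques on these groups. Its nonzero Laplacian eigenvalues are at least one.

Mix $w_0$ with the uniform complete graph in $\mathcal W$, giving the latter weight $N^{-2}$. The mixture has $h\le n\log N^2$. It has $x_t^\top Lx_t\le p$ for $t\in T$, and $x_t^\top Lx_t\le pN^2$ for the other $t$. Therefore

$$\min F\le\big((\alpha/n)\tau+n\big)\log N^2+O(p\log p).$$

As $\alpha\ge4n^2$, the number $n\min F/(\alpha\log N^2)$ lies in $[\tau-o(1),\ \tau+\frac14+o(1)]$. An additive error $p$ in $\min F$ changes it by $o(1)$, so rounding recovers $\tau$. ∎

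### B.2 Properties of Typical Data

Write $g_t=g_t^\circ+\xi_t$, where $g_t^\circ\sim N(0,\Sigma-I)$ and $\xi_t\sim N(0,I)$ are independent. Let $G$ have rows $g_t^\top$. Extend $q_t$ linearly to all vectors $v$ indexed by pairs, and put $Q(v)=\mathbb Eq_t(v)=\operatorname{tr}(\Sigma\mathcal Lv)$. For $w\in\mathcal W$ we have $p\le Q(w)\le2Mp$.

The first lemma is Maurey's sampling argument. Let $\mathcal V_k$ be the set of averages of $k$ signed coordinate vectors, so that $|\mathcal V_k|\le p^{2k}$.

**Lemma 7.** *Let $\|v\|_1=1$, $0<s\le B$, and $k=\lceil32B^2s^{-2}\log(8n)\rceil$. Let $\zeta_1,\dots,\zeta_n$ be fixed vectors and $\zeta$ a random vector, all with entries in $[-B,B]$. There is $v^\circ\in\mathcal V_k$ such that $|\langle\zeta_t,v^\circ-v\rangle|<s/4$ for all $t$, and $\mathbb P(|\langle\zeta,v^\circ-v\rangle|\ge s/4)\le1/n$.*

*Proof.* Average $k$ independent signed coordinate vectors with mean $v$. By Hoeffding's inequality, the error on any fixed vector reaches $s/4$ with probability at most $1/(4n)$. By a union bound and Markov's inequality, each of the two requirements fails with probability at most $1/4$. ∎

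**Lemma 8.** *With high probability:*

*(a) $|g_{ti}|\le4M$, $g_{te}^2\ge(np)^{-10}$, and $\|\xi_t\|\le2\sqrt p$ for all $t,i,e$.*

*(b) $\|Gz\|\ge\frac14\sqrt n\,\|z\|-9M\|z\|_1$ for all $z\in\mathbb R^p$.*

*(c) For every $w\in\mathcal W$, at most $40M$ indices $t$ have $q_t(w)\le p/8$.*

*(d) For every $v$, $\ \operatorname{avg}\,(q_t(v)-Q(v))^2\lesssim\operatorname{tr}\big((\Sigma\mathcal Lv)^2\big)+\|v\|_1^2/n$.*

*Proof.* Part (a) follows from Gaussian tail and density bounds. Part (b) is the cited restricted eigenvalue bound.

For (c), fix a set $T$ of $k=\lceil40M\rceil$ indices and condition on the $g_t^\circ$. The function

$$\phi=\min_{w\in\mathcal W}\Big(\sum_{t\in T}q_t(w)\Big)^{1/2}$$

is $\sqrt2$-Lipschitz in $(\xi_t)_{t\in T}$. Each sum $\sum_{t\in T}g_{te}^2$ stochastically dominates $2\chi_k^2$, so it is below $k$ with probability at most $e^{-k/16}$. A union bound over $e$ shows that the median of $\phi$ is at least $\sqrt{pk/2}$. Gaussian concentration gives $\mathbb P(\phi^2\le pk/8)\le e^{-pk/32}$. Now sum over the at most $n^k$ sets $T$.

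Part (d) is an upper restricted isometry bound of the kind proved by Rudelson and Vershynin (2008). We use the margin argument of Schapire et al. (1998). Let

$$\zeta_t=(g_{te}^2-\mathbb Eg_{te}^2)_e\cdot\mathbb 1\{\|g_t\|_\infty\le4M\},$$

and let $\zeta$ be an independent copy. The entries are bounded by $B=64M^2$, and $\mathbb E\langle\zeta,v\rangle^2\le V(v):=2\operatorname{tr}((\Sigma\mathcal Lv)^2)$.

Consider the levels $s=2^{-j}B$ for $0\le j\le\lceil\log_2n\rceil$, with $k$ as in Lemma 7. A binomial variable exceeds twice its mean by $x$ with probability at most $e^{-x}$. So, with high probability, for all levels and all $v^\circ\in\mathcal V_k$,

$$\#\{t:|\langle\zeta_t,v^\circ\rangle|\ge s/2\}\le2n\,\mathbb P(|\langle\zeta,v^\circ\rangle|\ge s/2)+2k\log p+4M.$$

For $\|v\|_1=1$, Lemma 7 and Chebyshev's inequality then give

$$\#\{t:|\langle\zeta_t,v\rangle|\ge s\}\le\frac{32nV(v)}{s^2}+2+2k\log p+4M\lesssim\frac{nV(v)+1}{s^2}.$$

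Multiply by $4s^2$ and sum over the levels. The terms below the last level contribute at most $B^2/n$. Thus $\sum_t\langle\zeta_t,v\rangle^2\lesssim nV(v)+1$. Under (a) the truncation has no effect, and (d) follows by homogeneity. ∎

By (a), every $w\in\mathcal W$ satisfies

$$\tfrac p2(np)^{-10}\le q_t(w)\le32M^2p,\qquad u(w)\in\mathcal U.\tag{9}$$

### B.3 Proof of Lemma 2

We first show that resistance metrics have short descriptions, and then that many near-ties are unlikely.

**Lemma 9.** *Let $0<\eta\le1/10$ and $R_0\ge1$, and let $U$ be a set of $b\ge R_0/\eta$ nodes. There is a deterministic family of at most $\exp(CbR_0\eta^{-1}\log^Cb)$ arrays such that, for every connected $w\in\mathcal W$, some member $\bar R$ satisfies*

$$|\bar R_{ij}-\min\{R_{ij},R_0\}|\le\eta/8\qquad\text{for all distinct }i,j\in U.$$

*Proof.* Take the Schur complement onto $U$. Its resistances are at least one, so its weights are at most one. Round every weight up to a positive multiple of $b^{-6}$. By the variational formula, each $1/R_{ij}$ changes by at most $b^{-4}$. Hence $\min\{R_{ij},R_0\}$ changes by at most $R_0^2b^{-4}\le\eta/32$.

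After rescaling, the sparsifier theorem applies with $\varepsilon=\eta/(16R_0)$. It changes the capped resistances by at most $\eta/16$. The sparsifier has resistances at least $1/3$, so its weights are at most $3$. Round its nonzero weights up to multiples of $b^{-6}$, at a further cost of $\eta/32$. Each of its edges, with its weight, now has at most $3b^8$ possibilities. ∎

The next lemma is in the spirit of the isolation lemmas of Beier and Vöcking (2006). Its use of disjoint sets resembles Nazarov's (2003) bound on Gaussian perimeter.

**Lemma 10.** *Let $v_1,\dots,v_N\in\mathbb R^n$ and $b_1,\dots,b_N\in\mathbb R$, with $k<N\le p$. Suppose that, for every $k$-set $A$, the convex hulls of $\{v_j:j\in A\}$ and $\{v_j:j\notin A\}$ are at distance at least $\lambda>0$. Let $0<\eta\le\lambda\sqrt{k/(8\log p)}$. For $\xi\sim N(0,I_n)$, let $\mathcal N(\xi)$ be the set of $j$ whose score $\langle v_j,\xi\rangle+b_j$ is less than $\eta$ below the maximum. Then $\mathbb P(|\mathcal N(\xi)|\ge9k)\le e^{-k}$.*

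*Proof.* By separation, each $k$-set $A$ has a vector $z_A$ with

$$\langle z_A,v_j-v_l\rangle\ge\eta\quad(j\in A,\ l\notin A),\qquad\|z_A\|^2\le\frac{\eta^2}{\lambda^2}\le\frac k{8\log p}.$$

Let $E_A=\{\xi:A\subseteq\mathcal N(\xi)\}$. At every point of $E_A+z_A$, the scores in $A$ strictly exceed all other scores. The sets $E_A+z_A$ are therefore disjoint.

We have $\mathbb P(\langle\xi,z_A\rangle>k/2)\le p^{-k}$. Outside this event, translation by $z_A$ reduces the Gaussian density by a factor of at most $e^{9k/16}$. Hence

$$\mathbb E\binom{|\mathcal N|}k=\sum_A\mathbb P(E_A)\le1+e^{9k/16}\sum_A\mathbb P(E_A+z_A)\le3^k.$$

Since $\binom{9k}k\ge9^k$, Markov's inequality gives the claim. ∎

We now prove Lemma 2. Fix $R_0$ and set

$$\eta=\frac1{400M^3\sqrt n},\qquad k=\lceil4M^{C_1}R_0\sqrt n\,\rceil,$$

where the absolute constant $C_1\ge4$ is fixed below. For large $C_0$ we have $k\le n/(144M)^2$.

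*Step 1: a dense subgraph gives near-ties.* Suppose that Lemma 8(a,b) holds and that, for some $u\in\mathcal U$, the graph in Lemma 2 has a subgraph of minimum degree at least $18k$. Call its node set $U$, and put $b=|U|$. Then $b\ge R_0/\eta\ge\sqrt n$. Take a maximum cut $U=U_1\cup U_2$ with $|U_1|\ge b/2$. Every node of $U_1$ has at least $9k$ neighbors in $U_2$.

The multipliers in (7) are polynomially bounded. Indeed, $d_{\max}:=\max_ed_e(u)\le(np)^{12}$, and $y_i+y_j\ge-d_{\max}$ for all pairs. Averaging over the pairs that avoid $j$ and using $\sum_iy_i\le p$ gives $y_j\le p+pd_{\max}/2$. It follows that $|y_j|\le(np)^{14}$.

Choose $\bar u$ from a fixed grid of at most $(np)^{14n}$ points of $\mathcal U$ so that $\|d(\bar u)-d(u)\|_\infty\le\eta/8$. Round each $y_j$, $j\in U_2$, to a multiple $\bar y_j$ of $\eta/8$. Choose $\bar R$ from Lemma 9. For $i\in U_1$, define the scores

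$$S_i(j)=\bar R_{ij}-\bar y_j-d_{ij}(\bar u),\qquad j\in U_2.$$

By (7), all of them are at most $y_i+3\eta/8$, and those of the neighbors of $i$ are at least $y_i-3\eta/8$. So every $i\in U_1$ has $9k$ scores less than $\eta$ below its maximum.

*Step 2: counting descriptions.* For a given $b$, the number of tuples $(U_1,U_2,\bar u,\bar y,\bar R)$ is at most

$$(2p)^b(np)^{14n+16b}\exp(CbR_0\eta^{-1}\log^Cb)\le\exp(M^{C_1}bR_0\sqrt n)\le e^{kb/4}.$$

The first inequality uses $n\le b\sqrt n$ and defines $C_1$.

*Step 3: one description.* Fix a tuple. Condition on all $g_t^\circ$ and on all $\xi_{tj}$ with $j\notin U_1$. For $j\in U_2$, the column $\gamma_j$ of $G$ is now fixed. Up to a term that does not depend on $j$, the score $S_i(j)$ is an affine function of $(\xi_{ti})_{t\le n}$ with gradient

$$v_j=2\operatorname{Diag}(\bar u)\gamma_j.$$

The conditioning determines whether Lemma 8(b) holds for vectors supported on $U_2$, and we need only consider the case where it does. Let $z$ be the difference of two probability vectors with disjoint supports in $U_2$, the first supported on $k$ indices. Then $\|z\|\ge k^{-1/2}$ and $\|z\|_1=2$, so $\|Gz\|\ge\frac18\sqrt{n/k}$. Lemma 10 therefore applies with $\lambda=1/(132M^2\sqrt{nk})$ and our $\eta$.

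The vectors $(\xi_{ti})_{t\le n}$, $i\in U_1$, are independent. The near-ties of Step 1 thus have conditional probability at most $e^{-kb/2}$. Summing $e^{kb/4}e^{-kb/2}$ over $b$ and $R_0$ proves the lemma. ∎

### B.4 Proof of Lemma 3

If a sparse graph overfits observation $t$, a small perturbation of that observation destroys the fit. By (8), the optimal graph cannot move far enough to restore it. The set of overfitted observations is therefore very sensitive to noise, which forces it to have small measure.

*Step 1: parameters.* Let $\theta_0=M^{-2C_2-2}$, where $C_2$ is fixed in Step 2. Conditionally on $g_t^\circ$ and $\xi_{ti}$, the events $|g_{ti}-g_{tj}|\le x$, $j\ne i$, are independent and have probability at most $x$. By Chernoff's bound, with high probability,

$$\#\{e:g_{te}^2\le10\theta_0\}\le p^2\sqrt{10\theta_0}\qquad\text{for every }t.\tag{10}$$

Let $\mathcal E$ be the event that (10) and the conclusions of Lemmas 2 and 8 hold. Let $k_1\lesssim\sqrt n$ be the degeneracy bound of Lemma 2 for $R_0=10$. Put

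$$\kappa=\min\{k_1,\ p\sqrt{10\theta_0}\},\qquad\delta^2=10^{-6}/\kappa.$$

Note that $\kappa\ge1$ and $\delta p\ge M$.

*Step 2: labels.* Fix $t$. A *violation* is a pair $(a,w')$ for which $u=u(w')$ and $w=\bar w(u)$ satisfy $q_t(w)<\min\{\theta_0p,2q_t(w')\}$. On $\mathcal E$, every violation admits a label with three parts:

- a number $\theta=2^{-j}\theta_0$ with $\theta p/2<q_t(w)\le\theta p$;
- the set $T=\{s\ne t:q_s(w')\le p/8\}$ and the integers $\lfloor nu_s/\delta\rfloor$ for $s\in T$;
- approximations of $w'$ and $w$ from Lemma 7, scaled by $p/2$, that reproduce every $q_s(w')$ and $q_s(w)$ within $\delta p$.

By (9), Lemma 8(c), and Lemma 7, there are at most $\exp(M^{C_2}/\delta^2)$ labels, for an absolute constant $C_2$ that does not depend on $\theta_0$. By the choice of $\theta_0$, this is at most $\exp(Cp/M)$. Since $q_t(w')>\theta p/4$, a violation also satisfies

$$u_t\le8/(n\theta).\tag{11}$$

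Condition on everything except $\xi_t$, and fix a label. Let $\mathcal B\subseteq\mathbb R^p$ be the set of values of $\xi_t$ for which $\mathcal E$ holds and some violation admits this label. It suffices to prove that $\mathbb P(\xi_t\in\mathcal B)\le2e^{-p/C}$, because we can then sum over the labels and over $t$.

*Step 3: perturbation.* Fix $\xi\in\mathcal B$ and a corresponding $w$. Let $\tau^2=4000\,\theta<1$, and put

$$\tilde\xi=\sqrt{1-\tau^2}\,\xi+\tau\chi,\qquad\chi\sim N(0,I_p).$$

Tildes will mark quantities computed with $\tilde g_t=g_t^\circ+\tilde\xi$. We claim that, except with probability $2e^{-p/C}$,

$$\|\chi\|\le2\sqrt p\qquad\text{and}\qquad\sum_ew_e\,\mathbb 1\{|\tilde g_{te}|\le\tau/20\}\le p/10.\tag{12}$$

The first bound is standard. For the second, let $\varphi:\mathbb R\to[0,1]$ be $20$-Lipschitz, equal to one on $[-\frac1{20},\frac1{20}]$, and zero outside $[-\frac1{10},\frac1{10}]$. Each $\tilde g_{te}/\tau$ is Gaussian with variance two, so $\sum_ew_e\varphi(\tilde g_{te}/\tau)$ has mean at most $0.03p$. It is $20\sqrt p$-Lipschitz in $\chi$, because all degrees equal one. Gaussian concentration proves the claim.

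*Step 4: (12) implies $\tilde\xi\notin\mathcal B$.* Suppose instead that $\tilde\xi\in\mathcal B$, with corresponding $\tilde u$ and $\tilde w$. Consider

$$A=\{e:\ w_e>0,\ R_e(w)\le10,\ g_{te}^2\le10\theta,\ |\tilde g_{te}|>\tau/20\}.$$

Lemma 2 and (10) give $|A|\le\kappa p$. Each of the last three conditions removes at most $p/10$ of the total weight $p/2$ of $w$. This follows from $\sum_ew_eR_e=m$, from $q_t(w)\le\theta p$, and from (12), respectively. So $w$ puts weight at least $p/5$ on $A$.

Since $\tilde q_t(\tilde w)\le\theta p$, the graph $\tilde w$ puts weight at most $400\theta p/\tau^2=p/10$ on $A$. By Cauchy-Schwarz,

$$\tfrac12\|w-\tilde w\|^2\ge p/(200\kappa).\tag{13}$$

On the other hand, (8) gives

$$\tfrac12\|w-\tilde w\|^2\le\sum_{s\ne t}(\tilde u_s-u_s)\big(q_s(w)-q_s(\tilde w)\big)+\tilde u_t\tilde q_t(w)+u_tq_t(\tilde w).$$

The common label gives $|q_s(w)-q_s(\tilde w)|\le2\delta p$ for $s\neq t$. It also gives $|\tilde u_s-u_s|\le384\delta/n$. For $s\in T$ this is immediate. For $s\notin T$, the two denominators $\sigma_s$ exceed $p/8$ and differ by at most $2\delta p+M\le3\delta p$, while $\alpha\le2p$. The sum over $s\ne t$ is therefore at most $768\delta^2p\le p/(1000\kappa)$.

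Next, $\|\tilde g_t-g_t\|\le4\tau\sqrt p$. Since both Laplacians are at most $2I$, each of $\tilde q_t(w)$ and $q_t(\tilde w)$ is at most $2\theta p+64\tau^2p\le C\theta p$. By (11), the last two terms total at most $Cp/n$. As $\kappa\lesssim\sqrt n$, these bounds contradict (13).

*Step 5: conclusion.* Now let $\xi$ be standard Gaussian. The Ornstein-Uhlenbeck operator is positive semidefinite and fixes constants, so

$$\mathbb P(\xi\in\mathcal B)^2\le\mathbb P(\xi\in\mathcal B,\ \tilde\xi\in\mathcal B)\le2e^{-p/C}\,\mathbb P(\xi\in\mathcal B).$$

This is the bound required in Step 2. ∎

### B.5 Proof of Corollary 4

All statements about balance follow from Lemma 3 and (9). Let $w'$ be balanced and $w=\Psi(w')$. Then $u_t(w')\le2/(n\theta_0)$, so $d_{\max}\lesssim1$. By Lemma 2, it suffices to show that all resistances of $w$ are $\lesssim1$.

Choose a node $o$ with $y_o\le1$ in (7). The Green function grounded at $o$ is $\Gamma_{ij}=(R_{io}+R_{jo}-R_{ij})/2$. For an edge $\{i,j\}$ that avoids $o$, (7) gives $\Gamma_{ij}\le d_{\max}+y_o\le d_{\max}+1$. Also $\Gamma_{io}=0$. For $i\ne o$, the identity $(L\Gamma)_{ii}=1$ and the unit degrees give

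$$R_{io}=\Gamma_{ii}=1+\sum_jw_{ij}\Gamma_{ij}\le d_{\max}+2.$$

By the triangle inequality, all resistances are at most $2d_{\max}+4$. ∎

### B.6 Proof of Theorem 5

We work on the events of Lemma 8 and Corollary 4. A global minimizer $\hat w$ exists by compactness, and it is stationary. Let $w'$ be balanced and $w=\Psi(w')$. Define

$$1+\delta_t=\frac{\sigma_t(w)}{\sigma_t(w')},\qquad\rho_t=\frac{\sigma_t(\hat w)}{\sigma_t(w)},\qquad c=\frac{Q(w)}{Q(\hat w)}.$$

All three lie between $M^{-C}$ and $M^C$. Put

$$v=c\hat w-w,\qquad\Delta=\mathcal Lv=c\hat L-L,\qquad\mathcal D=\mathcal D(c\hat L,L).$$

The factor $c$ is chosen so that $Q(v)=0$. The support of $v$ lies in the union of two graphs of degeneracy $\lesssim\sqrt n$. By (5) and the unit degrees,

$$\|\Delta\|_F^2=(c-1)^2p+2\|v\|^2\lesssim\mathcal D,\qquad\|v\|_1^2\lesssim p\sqrt n\,\mathcal D.\tag{14}$$

**Lemma 11.** *Suppose that*

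$$\operatorname{tr}\big((\Sigma\Delta)^2\big)\lesssim M^{-C_0}p\,\mathcal D.\tag{15}$$

*Then $\|L-\hat L\|_F^2+p\operatorname{avg}(\rho_t-1)^2\lesssim p\operatorname{avg}\delta_t^2$.*

*Proof.* Apply (6) at $w$ against $\hat w$, and at $\hat w$ against $w$:

$$\operatorname{tr}(K\hat L)-m\le\alpha\operatorname{avg}(1+\delta_t)(\rho_t-1),\qquad\operatorname{tr}(\hat KL)-m\le\alpha\operatorname{avg}(\rho_t^{-1}-1).$$

Multiply these by $c$ and $1/c$, respectively, and add:

$$\mathcal D\le\alpha\operatorname{avg}\frac{(c\rho_t-1)^2}{c\rho_t}-(\alpha-m)\frac{(c-1)^2}c+c\alpha\operatorname{avg}\delta_t(\rho_t-1).\tag{16}$$

The middle term is nonpositive. For the first term, note that $c\rho_t-1=(q_t(v)+(c-1)a_t)/\sigma_t(w)$. Since $w$ is balanced and $Q(v)=0$, Lemma 8(d), (14), and (15) give

$$p\operatorname{avg}(c\rho_t-1)^2\lesssim\frac1p\Big(\operatorname{tr}\big((\Sigma\Delta)^2\big)+\frac{\|v\|_1^2}n+(c-1)^2\Big)\lesssim\Big(M^{-C_0}+\frac1{\sqrt n}+\frac1{p^2}\Big)\mathcal D.$$

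For large $C_0$, the first term in (16) is thus at most $\mathcal D/2$. The same estimate and (14) give $\operatorname{avg}(\rho_t-1)^2\lesssim\mathcal D/p$.

Applying Cauchy-Schwarz to the last term of (16) now yields $\mathcal D\lesssim(p\,\mathcal D\operatorname{avg}\delta_t^2)^{1/2}$, that is, $\mathcal D\lesssim p\operatorname{avg}\delta_t^2$. Finally, $L-\hat L=(c-1)\hat L-\Delta$, so $\|L-\hat L\|_F^2\lesssim\mathcal D$ by (14). ∎

*Verification of (15).* Write $\Lambda=\|\Sigma\|$. We always have $\operatorname{tr}((\Sigma\Delta)^2)\le\Lambda^2\|\Delta\|_F^2$. With (4) and (14), this proves (15) when $n\ge p$.

When $n<p$, orient the support of $v$ with out-degrees $\lesssim\sqrt n$. Then $\Delta=(c-1)I-B-B^\top$, where $\|B\|_F=\|v\|$ and each row $B_i$ has $\lesssim\sqrt n$ nonzero entries. Since $|\Sigma_{jk}|\le M$,

$$\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2\le\Lambda\sum_iB_i\Sigma B_i^\top\le\Lambda M\sum_i\|B_i\|_1^2\lesssim\Lambda\sqrt n\,\|v\|^2.$$

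Also $\|\Sigma\|_F^2\le\Lambda Mp$. By (14), $\operatorname{tr}((\Sigma\Delta)^2)\lesssim\Lambda\sqrt n\,\mathcal D$, and (4) again gives (15).

*Uniqueness.* If $w'$ is stationary, then it is balanced, $w=w'$, and all $\delta_t$ vanish. Lemma 11 gives $w'=\hat w$.

*Rate.* The graph $w$ minimizes $\langle d(u(w')),\cdot\rangle+h$. Comparing it with $w'$ gives

$$F(w')-F(w)\ge\alpha\operatorname{avg}\big(\delta_t-\log(1+\delta_t)\big)\gtrsim p\operatorname{avg}\delta_t^2.\tag{17}$$

Comparing it with $\hat w$, and using $\log\rho\ge1-1/\rho$ and Lemma 11, gives

$$F(w)-F(\hat w)\le\alpha\operatorname{avg}\big((1+\delta_t)(\rho_t-1)-\log\rho_t\big)\lesssim p\operatorname{avg}\delta_t^2.$$

Let $f_l=F(w^l)-F(\hat w)$. For $l\ge15M$ we conclude that

$$f_{l+1}\lesssim p,\qquad f_{l+1}\lesssim f_l-f_{l+1},\qquad\|\mathcal Lw^{l+1}-\hat L\|_F^2\lesssim f_l.$$

Thus $f_l$ is divided by at least $1+M^{-C}$ at each step, which proves part 2. ∎

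### B.7 Proof of Theorem 6

For a stationary $w$, let $\Theta=(L^{\star\dagger})^{1/2}L(L^{\star\dagger})^{1/2}$, viewed as an operator on $\mathbf 1^\perp$, with eigenvalues $\lambda_1,\dots,\lambda_m$. Then $\mathcal D(L,L^\star)=\sum_i(\lambda_i+\lambda_i^{-1}-2)$. For $z\sim N(0,I_m)$, put

$$\Phi(\Theta)=\mathbb E\,\frac{\|z\|^2}{z^\top\Theta z}.$$

For fixed $w$, this is the expectation of $q_t(w^\star)/q_t(w)$. The polar formula for the volume of an ellipsoid gives $\mathbb E(\|z\|^2/z^\top\Theta z)^{m/2}=(\det\Theta)^{-1/2}$. By Jensen's inequality and the AM-GM inequality, every $\Theta\succ0$ satisfies

$$\Phi(\Theta)\le(\det\Theta)^{-1/m}\le\operatorname{tr}(\Theta^{-1})/m.\tag{18}$$

We show that stationarity forces near-equality in (18).

*Step 1: a uniform law.* Let $\psi_t(w)=\min\{q_t(w^\star),32M^2p\}/\max\{q_t(w),\theta_0p\}$. It is $\lesssim1$, and it is Lipschitz in $q_t(w)$ with constant $\lesssim1/p$. For independent random signs $\epsilon_t$,

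$$\mathbb E\sup_{w\in\mathcal W}\sum_t\epsilon_tq_t(w)\le\frac p2\,\mathbb E\max_e\sum_t\epsilon_tg_{te}^2\lesssim p\sqrt n.$$

Symmetrization, contraction, and the bounded differences inequality give, with high probability,

$$\sup_{w\in\mathcal W}\big(\operatorname{avg}\psi_t(w)-\mathbb E\psi_1(w)\big)\lesssim n^{-1/2}.$$

We always have $\psi_t(w)\le q_t(w^\star)/q_t(w)$, with equality on the sample when $w$ is balanced.

Now (6), applied at $w$ against $w^\star$, gives

$$\operatorname{tr}\Theta^{-1}\le m+\alpha\operatorname{avg}\Big(\frac{\sigma_t(w^\star)}{\sigma_t(w)}-1\Big)\le m\operatorname{avg}\frac{q_t(w^\star)}{q_t(w)}+M^C.$$

Here we used balance, $a_t\le M$, and $0<\alpha-m\le2M$. Consequently,

$$x:=\operatorname{tr}(\Theta^{-1})/m\le\Phi(\Theta)+\varepsilon,\qquad\varepsilon=M^C(n^{-1/2}+p^{-1})\le10^{-3}.\tag{19}$$

*Step 2: one direction of the loss.* Since $L\preceq2I$, we have $x=\operatorname{tr}(KL^\star)/m\ge1/2$. By (18) and (19),

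$$m\log x+\log\det\Theta\le4m\varepsilon.$$

The left side is the Bregman divergence of $-\log\det$ between $L^\star/x$ and $L$ on $\mathbf 1^\perp$. Both matrices are at most $4I$, so this divergence is at least $\|L^\star/x-L\|_F^2/32\ge p(1/x-1)^2/32$. Hence $(x-1)^2\le C\varepsilon$, and

$$\sum_i(\lambda_i^{-1}-1+\log\lambda_i)=(m\log x+\log\det\Theta)+m(x-1-\log x)\le Cp\varepsilon.\tag{20}$$

*Step 3: large eigenvalues.* Let $\Theta'$ be $\Theta$ with its eigenvalues capped at $2$. By (20), at most $Cp\varepsilon$ eigenvalues change. Applying (18) to $\Theta'$ and then (19) gives $\Phi(\Theta')\le x+C\varepsilon\le\Phi(\Theta)+C\varepsilon$. Therefore

$$\mathbb E\,\frac{\|z\|^2\,z^\top(\Theta-\Theta')z}{(z^\top\Theta z)^2}\le C\varepsilon.$$

By the Paley-Zygmund inequality, $z^\top(\Theta-\Theta')z\ge\frac12\operatorname{tr}(\Theta-\Theta')$ with probability at least $1/12$. Since $\operatorname{tr}\Theta=Q(w)/2\le Mp$, each of the events $z^\top\Theta z>48Mp$ and $\|z\|^2<m/2$ has probability at most $1/48$. It follows that

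$$\sum_i(\lambda_i-2)^+=\operatorname{tr}(\Theta-\Theta')\lesssim p\varepsilon.\tag{21}$$

For all $\lambda>0$,

$$\lambda+\lambda^{-1}-2\le3(\lambda^{-1}-1+\log\lambda)+(\lambda-2)^+.$$

So (20) and (21) prove the loss bound.

*Step 4: uniqueness when $n\ge M^{C_0}p$.* By (21), every stationary point has $\|\Theta\|\lesssim1+p/\sqrt n$. Use the notation of Appendix B.6, with $w'=w$ stationary and $\hat\Theta$ defined from $\hat w$. We have $L^{\star\dagger}\preceq\|\Theta\|K$, $L^{\star\dagger}\preceq\|\hat\Theta\|\hat K$, and $\Delta J=0$. By (5),

$$\operatorname{tr}\big((\Sigma\Delta)^2\big)\le4\|\Theta\|\,\|\hat\Theta\|\operatorname{tr}(K\Delta\hat K\Delta)\lesssim(1+p^2/n)\,\mathcal D.$$

This implies (15), so Lemma 11 gives $w=\hat w$.

Finally, (17) does not use (4). It shows that the iterates stay in a compact set of connected graphs and that all $\delta_t$ tend to zero along Algorithm 1. Passing to the limit in (6), every limit point is stationary and hence equals $\hat w$. ∎
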